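\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,natbib}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{A short proof of minimaxity for $\ell_p$-norm based\\ James--Stein estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maruyama (2014) gave minimaxity conditions for shrinkage estimators of a normal
mean that are built from an arbitrary $\ell_p$ norm and whose positive parts
are sparse. We derive his theorems, for known and for unknown scale, from the
fact that one increasing function changes sign once. This removes the
inequality for ratios of power sums used in the original proof, which turns out
to be false in part of the required range.
\end{abstract}

\section{Introduction}

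Suppose that $z\sim N_d(\theta,\sigma^2I_d)$ with $d\ge3$, and that an
estimator $\delta$ of $\theta$ incurs the loss $\|\delta-\theta\|_2^2/\sigma^2$.
Whether or not $\sigma$ is known, $z$ is minimax with constant risk $d$. To
prove that $\delta$ is minimax, one therefore shows that its risk never
exceeds $d$.

\citet{JS} proved this for $(1-c\sigma^2/\|z\|_2^2)z$ with $0\le c\le2(d-2)$.
\citet{Bar} replaced $c$ by a non-decreasing function, and \citet{EM} relaxed
the monotonicity. These estimators multiply all coordinates by the same factor,
so their positive parts keep every coordinate or none. \citet{ZH} obtained
minimax estimators that can discard individual coordinates. \citet{Mar}
extended their family to the estimators $\hat\theta_\phi$ with components
\begin{equation}\label{eq:est}
 \hat\theta_{i\phi}
 =\left(1-\frac{\hat\sigma^2\phi(\|z\|_p/\hat\sigma)}
 {\|z\|_p^{2-\alpha}|z_i|^\alpha}\right)z_i,
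 \qquad p>0,\quad 0\le\alpha<\frac{d-2}{d-1},
\end{equation}
where $\|z\|_p=(\sum_i|z_i|^p)^{1/p}$ and $\hat\sigma$ is $\sigma$ or an
estimate of it. The case of Zhou and Hwang is $p=2-\alpha$ with $\phi$ constant.
Throughout, $p$ and $\alpha$ are as in \eqref{eq:est}, and
\[
 k=d(1-\alpha)-(2-\alpha)>0,\qquad
 m=\min(1,d^{(2-p-\alpha)/p}),\qquad a=2km .
\]
Thus $a$ is Maruyama's bound $2(d-2)\gamma(d,p,\alpha)$.

This paper gives a simpler proof of his four minimaxity theorems. With
$t_i=|z_i|/\|z\|_p$, integration by parts expresses the risk through the sums of
$t_i^{2-2\alpha}$, $t_i^{p-\alpha}$ and $t_i^{-\alpha}$. The original proof
compares the first and the third of these with the second, using a Lagrange
multiplier argument and a correlation inequality respectively. We do not compare
the sums. Instead we take the weight $t_i^{-\alpha}$ out of the whole $i$-th
term. What remains is an increasing function of $t_i$ whose sum over $i$ is at
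most zero, and a decreasing weight cannot make such a sum positive.

The integrations by parts are those of \citet{Stein} and \citet{EM}, and the
logarithmic differentiation \eqref{eq:log} also goes back to the latter. The
sign-change argument is the classical proof of Chebyshev's correlation
inequality, which \citet[Theorem 3]{ZH} brought to this problem. The new step is
to apply it to the entire risk term. Known scale is treated in
Section~\ref{sec:known} and unknown scale in Section~\ref{sec:unknown}.
Appendix~\ref{sec:app}, which the proofs do not use, shows that the inequality
we avoid can fail.

\section{Minimaxity and sparsity for known scale}\label{sec:known}

Let $\phi:(0,\infty)\to[0,a]$ be absolutely continuous on compact intervals.
By rescaling we may take $\sigma=1$. So that the calculation can be reused in
Section~\ref{sec:unknown}, we let $w=\hat\sigma^2$ be any positive constant;
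known scale corresponds to $w=1$. Almost surely no $z_i$ vanishes, and we put
\[
 v=\|z\|_p,\qquad u=\frac{v}{\sqrt w},\qquad t_i=\frac{|z_i|}{v}\le1,\qquad
 b_i=\frac{\phi(u)}{u^2}\,t_i^{-\alpha}.
\]
Then $\hat\theta_{i\phi}=(1-b_i)z_i$ and
\begin{equation}\label{eq:square}
 (b_iz_i)^2=w\,b_i\,\phi(u)\,t_i^{2-\alpha}\le aw\,b_i .
\end{equation}
Choose $\beta\in(\alpha,1)$ and indices $j,l$ such that $i,j,l$ are distinct.
Since $v\ge\max(|z_i|,|z_j|,|z_l|)$,
\begin{equation}\label{eq:finite}
 b_i\le aw\,|z_i|^{-\beta}\,|z_jz_l|^{\beta/2-1}.
\end{equation}
The three factors involving $z$ are independent and their exponents lie in
$(-1,0)$. Hence $b_i$ and $(b_iz_i)^2$ are integrable, and
\begin{equation}\label{eq:risk}
 E\|\hat\theta_\phi-\theta\|_2^2-d
 =\sum\nolimits_iE\left[(b_iz_i)^2-2(z_i-\theta_i)b_iz_i\right].
\end{equation}

\begin{lemma}\label{lem:stein}
Suppose that $r$ is a bounded continuous function such that
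\begin{equation}\label{eq:rate}
 u\phi'(u)\ge-r(u)\phi(u)\quad\text{for almost every }u>0.
\end{equation}
Then
\[
 E[(z_i-\theta_i)b_iz_i]\ge
 E\left[b_i\{1-\alpha-(2-\alpha+r(u))t_i^p\}\right].
\]
\end{lemma}

\begin{proof}
Fix nonzero values of the other coordinates. As a function of $z_i$, the norm
$v$ is bounded away from zero, locally absolutely continuous, and strictly
monotone on each half-line, with $z_i\,\partial v/\partial z_i=vt_i^p$. So
$b_iz_i=w\phi(u)v^{\alpha-2}\operatorname{sgn}(z_i)|z_i|^{1-\alpha}$ is bounded
and locally absolutely continuous. Almost everywhere,
\begin{align*}
 \frac{\partial(b_iz_i)}{\partial z_i}
 &=b_i\{1-\alpha-(2-\alpha)t_i^p\}+\frac{u\phi'(u)}{u^2}\,t_i^{p-\alpha}\\
 &\ge b_i\{1-\alpha-(2-\alpha+r(u))t_i^p\}.
\end{align*}
Multiply by the density of $z_i$, integrate the left side by parts over
$[-N,N]$, and let $N\to\infty$. The boundary terms vanish because $b_iz_i$ is
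bounded. Then average over the other coordinates, as \eqref{eq:square} and
\eqref{eq:finite} permit.
\end{proof}

The next lemma is the main step, for both known and unknown scale.

\begin{lemma}\label{lem:sign}
Let $c,r\ge0$ satisfy $c/m+2r\le2k$, and put
\[
 h_{c,r}(t)=c\,t^{2-\alpha}+2(2-\alpha+r)\,t^p-2(1-\alpha).
\]
If $t_1,\dots,t_d>0$ and $\sum_it_i^p=1$, then
$\sum_it_i^{-\alpha}h_{c,r}(t_i)\le0$.
\end{lemma}

\begin{proof}
We have $\sum_it_i^{2-\alpha}\le1/m$, term by term if $p\le2-\alpha$ and by
concavity of $x^{(2-\alpha)/p}$ otherwise. The function $h=h_{c,r}$ increases
continuously from $h(0)<0$ to $\infty$, so it has a zero $\tau>0$. On either
side of $\tau$ we have $t^{-\alpha}h(t)\le\tau^{-\alpha}h(t)$. Therefore
\[
 \sum\nolimits_it_i^{-\alpha}h(t_i)
 \le\tau^{-\alpha}\sum\nolimits_ih(t_i)
 \le\tau^{-\alpha}(c/m+2r-2k)\le0. \qedhere
\]
\end{proof}

It remains to choose the function $r$. For $\varepsilon\ge0$ define
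\begin{equation}\label{eq:gr}
 g_\varepsilon(u)=\frac{u^k\phi(u)}{\{a-\phi(u)\}^{1+k\varepsilon}}
 \quad\text{on }\{\phi<a\},\qquad
 r(u)=\frac{k\{a-\phi(u)\}}{a+k\varepsilon\phi(u)} .
\end{equation}
Then $0\le r\le k$ and, because $a=2km$,
\begin{equation}\label{eq:budget}
 (1+\varepsilon r)\phi/m+2r=2k .
\end{equation}
If $g_\varepsilon$ is non-decreasing, this $r$ satisfies \eqref{eq:rate}.
Indeed, let $\phi$ be differentiable at $u$. If $\phi(u)\in\{0,a\}$, then $u$ is
an extremum and $\phi'(u)=0$. Otherwise
\begin{equation}\label{eq:log}
 0\le\frac{ug_\varepsilon'(u)}{g_\varepsilon(u)}
 =k\left\{1+\frac{u\phi'(u)}{r(u)\phi(u)}\right\}.
\end{equation}

\begin{thm}[{\citealp[Theorems 2.1 and 2.2]{Mar}}]\label{thm:known}
Let $d\ge3$, $p>0$ and $0\le\alpha<(d-2)/(d-1)$. Let $\phi:(0,\infty)\to[0,a]$
be locally absolutely continuous, and suppose that
\[
 \frac{u^k\phi(u)}{a-\phi(u)}
\]
is non-decreasing on $\{\phi<a\}$, as is the case whenever $\phi$ is
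non-decreasing. Then the estimator \eqref{eq:est} with $\hat\sigma=\sigma$ is
minimax.
\end{thm}

\begin{proof}
Take $w=1$ and $\varepsilon=0$. By \eqref{eq:risk}, \eqref{eq:square} and
Lemma~\ref{lem:stein},
\begin{equation}\label{eq:final}
 E\|\hat\theta_\phi-\theta\|_2^2-d
 \le E\left[\frac{\phi(u)}{u^2}
 \sum\nolimits_it_i^{-\alpha}h_{c,r(u)}(t_i)\right]
\end{equation}
with $c=\phi(u)$. By \eqref{eq:budget} and Lemma~\ref{lem:sign}, the integrand
is nowhere positive.
\end{proof}

Maruyama also assumes that $\phi$ stays at $a$ once it has reached that value.
This assumption is not needed in the proof.

\begin{remark}[Sparsity]\label{rem:plus}
The positive-part estimator $\hat\theta^+_{i\phi}=\max(0,1-b_i)z_i$ is minimax as
well \citep[Theorem 4]{ZH}. To see this, put $e_i=\max(0,b_i-1)$. Then
\[
 (\hat\theta_{i\phi}-\theta_i)^2-(\hat\theta^+_{i\phi}-\theta_i)^2
 =e_i^2z_i^2+2e_i\theta_iz_i .
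\]
The last term has non-negative mean, because $e_i$ is even in $z_i$ and, of the
two points $\pm z_i$, the one with the sign of $\theta_i$ has the larger
density.
\end{remark}

\begin{remark}[The maximum norm]\label{rem:infty}
The theorem holds for $p=\infty$ with the bound $a_\infty=2k/d$. Its hypotheses
involve only $\phi/a$, so we may apply it for finite $p$ to
$(a/a_\infty)\phi$. As $p\to\infty$ these estimators converge almost surely to
the one based on $\max_i|z_i|$, and Fatou's lemma preserves the bound $d$ on the
risk.
\end{remark}

\section{Minimaxity and sparsity for unknown scale}\label{sec:unknown}

Now let $\sigma$ be unknown, let $s\sim\sigma^2\chi_n^2$ be independent of $z$,
and use $\hat\sigma^2=s/(n+2)$ in \eqref{eq:est}. We again rescale to $\sigma=1$
and keep the notation of Section~\ref{sec:known}, with $w=s/(n+2)$ and
$\varepsilon=2/(n+2)$. Since $E[w^2]<\infty$, the bounds \eqref{eq:square} and
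\eqref{eq:finite} still give integrability. Thus \eqref{eq:risk} and
Lemma~\ref{lem:stein} remain valid after averaging over $w$, and only the square
term needs further attention.

\begin{lemma}\label{lem:chi}
Under the hypothesis of Lemma~\ref{lem:stein},
\[
 E[(b_iz_i)^2]\le
 E\left[b_i\{1+\varepsilon r(u)\}\phi(u)\,t_i^{2-\alpha}\right].
\]
\end{lemma}

\begin{proof}
Fix $z$. The density $\rho$ of $w$ is proportional to
$w^{1/\varepsilon-2}e^{-w/\varepsilon}$. Hence
$F(w)=w^2\rho(w)\phi^2(v/\sqrt w)$ is locally absolutely continuous and tends to
zero at $0$ and at $\infty$. By \eqref{eq:rate}, almost everywhere,
\[
 \varepsilon F'(w)
 =\rho(w)\{(w-w^2)\phi^2-\varepsilon w\,u\phi\phi'\}
 \le\rho(w)\{w(1+\varepsilon r)-w^2\}\phi^2,
\]
where $\phi$, $\phi'$ and $r$ are evaluated at $u$. Integration gives
$E[w^2\phi^2\mid z]\le E[w(1+\varepsilon r)\phi^2\mid z]$. Multiply by
$t_i^{2-2\alpha}/v^2$ and average over $z$.
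\end{proof}

\begin{thm}[{\citealp[Theorems 3.1 and 3.2]{Mar}}]\label{thm:unknown}
Let $d\ge3$, $p>0$ and $0\le\alpha<(d-2)/(d-1)$. Let $\phi:(0,\infty)\to[0,a]$
be locally absolutely continuous, and suppose that
\[
 \frac{u^k\phi(u)}{\{a-\phi(u)\}^{1+2k/(n+2)}}
\]
is non-decreasing on $\{\phi<a\}$, as is the case whenever $\phi$ is
non-decreasing. Then the estimator \eqref{eq:est} with $\hat\sigma^2=s/(n+2)$ is
minimax.
\end{thm}

\begin{proof}
The displayed function is $g_\varepsilon$, so the function $r$ in \eqref{eq:gr}
satisfies \eqref{eq:rate}. Substituting Lemmas~\ref{lem:stein} and
\ref{lem:chi} into \eqref{eq:risk} gives \eqref{eq:final} with
$c=\{1+\varepsilon r(u)\}\phi(u)$. Again the integrand is nowhere positive, by
\eqref{eq:budget} and Lemma~\ref{lem:sign}.
\end{proof}

Remarks~\ref{rem:plus} and \ref{rem:infty} apply here with the same proofs.

\appendix
\section{An inequality for power sums}\label{sec:app}

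The proofs in \citet{Mar} use his inequality (2.11), a case of Part 3 of his
Lemma A.1. In our notation it asserts that
\begin{equation}\label{eq:false}
 \frac{\sum_it_i^{2-2\alpha}}{\sum_it_i^{p-\alpha}}\le\frac1m
 \qquad\text{whenever }\sum\nolimits_it_i^p=1 .
\end{equation}
This holds term by term for $p\le2-\alpha$. For larger $p$ it rests on the claim
that the ratio is greatest when all $t_i$ are equal, which need not be so. Take
$d=7$, $p=2$, $\alpha=4/5<5/6$ and $(t_1^2,\dots,t_7^2)=(32,1,\dots,1)/38$. The
left side of \eqref{eq:false} is
\[
 \frac{8\cdot38^{-1/5}}{14\cdot38^{-3/5}}=\frac47\,38^{2/5}>2.44,
\]
whereas $1/m=7^{2/5}<2.18$. The original argument therefore has a gap for such
parameters. Theorems~\ref{thm:known} and \ref{thm:unknown} show that its
minimaxity conclusions are nevertheless correct as stated.

\end{document}
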